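# Instance-Optimal Regret Bounds for Online Portfolio Selection with Predicted Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent regret bounds for Online Portfolio Selection (OPS) have been found one at a time, each for its own statistic of the market. We ask for the best such bound. Our benchmark is the class of all *concave* bounds that any algorithm can guarantee. It includes bounds in terms of the range of the returns, the best loss, the quadratic variation and the squared prediction error.

Consider $n$ assets and $T$ rounds, with predicted returns whose errors are at most a quarter of the largest prediction. We give a polynomial-time algorithm, Factor-Hedged Online Newton Step (FH-ONS), with regret $O(K\log^2 n)$, where $K$ is an effective dimension of the prediction errors. Every attainable concave bound $B$ in terms of the errors satisfies $K=O((1+B)\log(nT))$. Thus FH-ONS attains all of these bounds at once, up to logarithmic factors.

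Without predictions, and for arbitrary non-negative returns, we obtain the leading constant as well. The Universal Portfolio with Dirichlet parameter $1/(n\log(nT))$ has regret at most $B+O(\min\{n,1+B\}\log(n\log T))$, on every sequence and for every attainable concave bound $B$. The additive term cannot be improved in general.

**Keywords:** Online portfolio selection, data-dependent regret, predicted returns, instance optimality, sparse approximation.

## 1. Introduction

In the OPS problem of Cover (1991), an investor trades $n$ assets for $T$ rounds. In round $t$ she holds a portfolio $w_t$ in the simplex $\Delta_n$. The market produces nonzero returns $r_t\in\mathbb R^n_+$, and her wealth is multiplied by $r_t^\top w_t$. With $f_t(w)=-\log(r_t^\top w)$, her regret is
$$\mathrm{Reg}=\sum_{t=1}^T f_t(w_t)-\min_{w\in\Delta_n}\sum_{t=1}^T f_t(w).$$

Putta and Agrawal (2025) pursue two ways of exploiting easy markets. One is to bound the regret by a statistic of the returns. The other is to give the investor a prediction before she trades. Their prediction is a distribution. We use only a vector $m_t$, such as its mean.

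> **OPS with Predicted Returns: Protocol.** For $t=1,\dots,T$:
> 1. The investor receives $m_t\in\mathbb R^n_+$ and chooses $w_t\in\Delta_n$.
> 2. She observes $r_t$, and hence the error $e_t=r_t-m_t$.
> 3. She incurs the loss $f_t(w_t)$.

A data-dependent bound leaves open whether some other statistic would give a much smaller one. We would like a single algorithm that attains every bound. Some restriction is needed, because an algorithm that has memorized one sequence need have no regret on it. We use the following.

**Definition 1** *A bound is a function $B$ from sequences $a_{1:T}$, of returns or of errors, to $\mathbb R\cup\{\infty\}$.*

- *It is **attainable** if some algorithm has expected regret at most $B$ on every input. The algorithm may be randomized, inefficient and tuned to $T$.*
- *It is **concave** if, whenever $B(a_{1:T})<\infty$, there is a concave function $\beta$ on $T\Delta_T$ with $\beta(\mathbf 1)=B(a_{1:T})$ and $B(a_{I_1},\dots,a_{I_T})\le\beta(N)$ for all $I\in[T]^T$. Here $N_t$ counts the occurrences of $t$ in $I$.*

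Sums over rounds, such as $\sum_t\|e_t\|^2$ in any norm, are concave. So are minima of sums, such as
$$L_T^\star=\min_w\sum_t\big(f_t(w)-\min f_t\big)\quad\text{and}\quad \mathrm{Var}_T=\min_x\sum_t\|r_t-x\|_2^2 .$$
The class is closed under sums, minima and nondecreasing concave functions. A bound may also be increasing in $R=\max_{t,i,j}r_t(i)/r_t(j)$, since resampling cannot increase $R$.

### 1.1. Notation

Throughout, $n,T\ge2$, logarithms are natural, and $\Lambda=\log(n\log(nT))\ge\max\{1,\log n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $\circ$ for the entrywise product. The matrices $E_t$ and $G_t$ have rows $e_1,\dots,e_t$ and $g_1,\dots,g_t$, and $E=E_T$. We often use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Constants are not optimized.

## 2. Prior Works and Our Contributions

### 2.1. Worst-Case Regret Bounds

The Universal Portfolio (UP) has regret at most $(n-1)\log(T+1)$, which is optimal in order for large $T$ (Cover, 1991; Cover and Ordentlich, 1996). Jézéquel et al. (2022) attain this order by convex optimization. Jouanne et al. (2026) attain it with a cost per round that is independent of $T$.

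### 2.2. OPS with Predicted Returns

Optimistic algorithms (Chiang et al., 2012; Rakhlin and Sridharan, 2013; Steinhardt and Liang, 2014) have regret controlled by the size of the prediction errors. Their bounds are either linear in $n$ or grow as the square root of the total squared error.

We show that the right quantity is an effective dimension of the errors, which FH-ONS attains in polynomial time (Theorems 4 and 5). In Table 1, $Q_\rho$ is the largest squared error left on any asset after removing the best $\rho$ common factors. The factors need not be known.

Table 1: Regret Bounds with Predicted Returns

| Algorithm | Order of regret | Condition |
|---|---|---|
| Chiang et al. (2012) | $n\log(2+\sum_t\lVert e_t\rVert^2)$ | $m_t=r_{t-1}$, bounded $R$ |
| Putta and Agrawal (2025) | $n\log T+\sqrt{n\tilde{\mathcal E}\log T}$ | none |
| FH-ONS (Corollary 9) | $\min_\rho\big(1+\rho\log(1+Q_0)+\sqrt{Q_\rho}\big)\log^2n$ | errors at most $1/4$ |
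| FH-ONS (Theorem 5) | $(1+B)\log(nT)\log^2n$, every attainable concave $B$ | errors at most $1/4$ |

The quantity $\tilde{\mathcal E}$ is a squared error measured at the algorithm's own portfolios, so that bound lies outside Definition 1.

### 2.3. Data-Dependent Regret Bounds

Table 2 lists representative bounds without predictions. The first three are concave. We show that one version of UP attains them, and every other attainable concave bound, with leading constant one (Corollary 7). For fixed $n$ the overhead is $O(\log\log T)$, and it is necessary (Theorem 8). We do not have a polynomial-time implementation of this second algorithm when $n$ grows.

Table 2: Regret Bounds without Predictions

| Algorithm | Regret |
|---|---|
| Hazan and Kale (2015) | $O(n\log(n+\mathrm{Var}_T))$ for returns in a fixed positive range |
| Tsai et al. (2023) | $O(\sqrt{nL_T^\star}\log T+n\log^2T)$ |
| Putta and Agrawal (2025) | $O(n\log T+\min\{nR\log(RT),\sqrt{nT\log T}\})$ |
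| Sparse UP (Corollary 7) | $B+O(\min\{n,1+B\}\Lambda)$, every attainable concave $B$ |

### 2.4. Instance Optimality in Online Learning

The closest earlier result is that of Foster et al. (2017), who build on Foster et al. (2015). For the absolute, hinge and linear losses, they show that empirical Rademacher complexity is the best bound depending only on the covariates. They attain it for linear classes up to a factor depending on the norm. That complexity is typically of order $\sqrt T$ and does not describe the logarithmic rates of OPS. Square-root bounds for low-rank losses appear there and in Hazan et al. (2016).

We borrow several ideas:

- Meyer and Woodroofe (2000) relate the divergence of a projection to the dimension of a face.
- Our $K$ is a fixed point of the information gain of Srinivas et al. (2010), with assets as design points.
- FH-ONS uses the quadratic surrogate of Hazan et al. (2007) and the second-order correction of Cesa-Bianchi et al. (2007) and Steinhardt and Liang (2014). Its restarts are paid for by negative regret, as in Luo et al. (2018).
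- Yang and Dunson (2014) use small Dirichlet parameters to adapt to sparsity in regression.
- Lemmas 11 and 12 are finite-sample analogues of the determinant expansions of Clarke and Barron (1990) and Takeuchi and Barron (2024), without regularity conditions.

## 3. Resampled Markets and Sparse Portfolios

Fix $r_{1:T}$, let $w^\star$ minimize $\sum_tf_t$, and put $x_t=r_t/(r_t^\top w^\star)$. The optimality conditions are
$$\sum_t x_t(i)\le T\quad\text{for every asset }i.\tag{1}$$
Let $S^\star$ be the set of assets for which equality holds. It contains the support of $w^\star$.

For a portfolio $v$ supported on $S^\star$, put $z_t(v)=x_t^\top v-1$, so that $\sum_tz_t(v)=0$. The *effective number of assets* is
$$\kappa=\min\big\{\|v\|_0+\|z(v)\|^2:\ v\in\Delta_n\text{ supported on }S^\star,\ \|z(v)\|_\infty\le\tfrac12\big\}.$$

An *$\epsilon$-resampling* first draws a random $p\in\Delta_T$ with $\mathbb Ep=\mathbf 1/T$ and $\|Tp-\mathbf 1\|_\infty\le\epsilon$. It then draws $I_1,\dots,I_T$ independently from $p$ and presents $r_{I_1},\dots,r_{I_T}$. Define
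$$V_\epsilon=\sup_{\epsilon\text{-resamplings}}\ \inf_{\text{algorithms}}\ \mathbb E\,\mathrm{Reg}.$$
This is the regret of an investor who faces independent returns and is told their distribution up to a factor $1\pm\epsilon$.

**Lemma 2** *$V_0$ is the expected regret of the Kelly investor, who holds $w^\star$, under uniform resampling. Every attainable concave bound satisfies $0\le V_0\le V_\epsilon\le B(r_{1:T})$.*

Both optimality results rest on the next lemma. If a perfectly informed Kelly investor has small regret, then a few assets track the best portfolio in every round.

**Lemma 3** *For every sequence of returns, $\kappa\le\min\{n,\,1+800V_0\}$.*

## 4. Factor-Hedged ONS

Rescaling a round does not change the regret, so we normalize the predictions. In this section the inputs are all sequences with
$$m_t,r_t\in\mathbb R^n_+,\qquad\|m_t\|_\infty=1,\qquad\|e_t\|_\infty\le\tfrac14.\tag{2}$$
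Returns may be zero, so $R$ may be infinite. For a matrix $H$ with $n$ columns, let
$$\gamma_\lambda(H)=\max_{p\in\Delta_n}\log\det\Big(I+\frac1\lambda H\operatorname{diag}(p)H^\top\Big).$$
This quantity does not increase when $\lambda$ grows or rows are deleted. The *effective dimension of the errors* is
$$K=\min\{\lambda\ge1:\gamma_\lambda(E)\le\lambda\}.$$
Bounding the log-determinant by a trace gives $K\le\sqrt T$.

The algorithm writes each new vector as a combination of earlier vectors plus a residual. Given earlier rows $H$ and positive weights $p\in\Delta_n$, the *hedging cost* of $g$ is
$$c(g\mid H,p,\lambda)=\min_a\big\{\|a\|^2+\lambda\log Z\big\},\qquad Z=\sum_ip(i)e^{\xi(i)^2/\lambda^2},\quad\xi=g-H^\top a.$$
We call the minimizing $a$ and $\xi$ the *coefficients* and the *residual* of $g$. The cost is convex and even in $g$, and
$$\|a\|^2\le c,\qquad 1\le Z\le e^{c/\lambda},\qquad c\le\|g\|_\infty^2/\lambda.\tag{3}$$

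The curvature of the loss will pay for the coefficients, and the individual assets will be charged for the residual. The prediction $m_t$ may be expensive to hedge, so the algorithm replaces it by a vector $h_t$. If these replacements are also expensive, the investor makes a gain that pays for a restart.

> **Algorithm 1: FH-ONS($\lambda$)**
>
> Set $L=\sqrt{3+\log n}$, $\nu=40\lambda L$, $\omega=2\nu L$, $\theta=480L^4$ and $p_1=p_1'=\mathbf 1/n$. In round $t$:
>
> 1. Let $u_t$ maximize over $\Delta_n$ the concave function
> $$F_{t-1}(u)=\sum_{s<t}\Big[g_s^\top(u-u_s)-\frac{(g_s^\top(u-u_s))^2}{20}-\frac1\omega\sum_iu(i)\xi_s(i)^2\Big]-\omega\,\mathrm{KL}(u\|\mathbf 1/n).$$
> 2. Receive $m_t$ and put $c_t=c(\cdot\mid E_{t-1},p_t,\lambda)$. Find a saddle point $(w_t,h_t)$ of
> $$\max_{w\in\Delta_n}\ \min_{\|h\|_\infty\le1/4}\ (m_t-h)^\top(w-u_t)+\theta c_t(h).$$
> 3. Play $w_t$, observe $r_t$, and set $g_t=(h_t+e_t)/(r_t^\top w_t)$.
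> 4. Let $\xi_t^e,\xi_t^h$ be the residuals of $e_t,h_t$ under $c_t$. Set $p_{t+1}(i)\propto p_t(i)\exp(\max\{\xi^e_t(i)^2,\xi^h_t(i)^2\}/\lambda^2)$.
> 5. Let $\xi_t$ be the residual of $g_t$ under $c(\cdot\mid G_{t-1},p'_t,\nu)$. Set $p'_{t+1}(i)\propto p'_t(i)\exp(\xi_t(i)^2/\nu^2)$.
> 6. If $\sum_{s\le t}c_s(h_s)\ge\lambda$, discard all past data and restart.

FH-ONS runs one copy for each $\lambda=2,4,8,\dots$ up to $864\sqrt T$. Each copy starts with at least a fraction $1/\lambda$ of the wealth, and no wealth is moved between copies. A round requires $O(\log T)$ explicit convex or convex-concave problems in $O(n+T)$ variables. As is customary, we analyze exact solutions of these problems.

### 4.1. FH-ONS Regret Bound

**Theorem 4** *On every input satisfying (2), FH-ONS has regret $O(K\log^2n)$.*

**Theorem 5** *Let $B$ be a concave bound in terms of the errors that is attainable on inputs satisfying (2). On every such input,*
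$$K\le276\,\big(1+800B(e_{1:T})\big)\log(nT).$$
*Hence FH-ONS has regret $O\big((1+B(e_{1:T}))\log(nT)\log^2n\big)$ for all such $B$ simultaneously.*

The algorithm that attains $B$ may know the distribution of the errors in advance, including any bias or factor structure. It may also use unlimited computation. These advantages improve a concave guarantee by only logarithmic factors.

### 4.2. Robustness and Consistency

Exact predictions give $K=1$ and regret $O(\log^2n)$. Arbitrary errors satisfying (2) give $K\le1+n\log(1+T)$.

Larger errors can be tolerated by playing $(1-1/T)w_t+\mathbf 1/(nT)$ and skipping the update in those rounds. Each skipped round costs at most $\log(nT)$, and the mixing costs at most $\log4$ in total. We make no optimality claim for such inputs.

## 5. Sparse Universal Portfolio

We now drop the predictions and allow arbitrary nonzero returns in $\mathbb R_+^n$. Let $W_t(w)=\prod_{s\le t}r_s^\top w$. Sparse UP is Cover's algorithm with a small Dirichlet parameter:
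$$w_t=\frac{\mathbb E[w\,W_{t-1}(w)]}{\mathbb E[W_{t-1}(w)]},\qquad w\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha),\qquad\alpha=\frac1{n\log(nT)}.$$
Its final wealth is $\mathbb E\,W_T(w)$.

### 5.1. Sparse UP Regret Bound

**Theorem 6** *For every sequence of returns and every $\epsilon\in(0,1/2]$, Sparse UP satisfies*
$$\mathrm{Reg}\le V_\epsilon+\kappa\big(7\Lambda+\log(1/\epsilon)\big).$$

On the left, the returns arrive in adversarial order and there is no prediction. In $V_\epsilon$, they are drawn from an accurately predicted distribution. Taking $\epsilon=1/2$ and applying Lemmas 2 and 3 gives the following.

**Corollary 7** *For every attainable concave bound $B$ and every sequence of returns, Sparse UP satisfies*
$$\mathrm{Reg}\le B(r_{1:T})+8\Lambda\min\{n,\,1+800B(r_{1:T})\}.$$

### 5.2. Lower Bound on the Overhead

**Theorem 8** *Let $1\le k<n$ and $U=\lceil k\log(T+1)\rceil+1$, and suppose $12U^2\le\sqrt T$. For every algorithm there are returns $r_{1:T}$ and an attainable concave bound with $B(r_{1:T})=8k$, such that the algorithm's expected regret is at least*
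$$k\log\Big(\Big\lfloor\frac{n-1}k\Big\rfloor\frac{\log T}{32}\Big).$$

For $k\le\sqrt n$ and large $T$, this matches the additive term of Corollary 7 up to a constant factor.

## 6. More Data-Dependent Regret Bounds

### 6.1. Factor-Model Bound

For an integer $\rho\ge0$, define
$$Q_\rho=\min_{\operatorname{rank}(H)\le\rho}\ \max_i\sum_t\big(e_t(i)-H_{ti}\big)^2.$$

**Corollary 9** *Under (2), $K\le1+\rho\log(1+Q_0)+\sqrt{Q_\rho}$ for every $\rho$. The regret of FH-ONS is at most $O(\log^2n)$ times the smallest of these values.*

Only risk factors that were not predicted contribute to this bound. The returns themselves may have full rank.

### 6.2. Gradual-Variation and Second-Order Bounds

Predicting $r_t$ by $r_{t-1}$ gives a gradual-variation bound whenever the normalized errors satisfy (2). The coefficient of its logarithmic term is the number of factors in the increments, in place of $n$.

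For returns in $[3/4,5/4]^n$, we can take $m_t=\mathbf 1$ and spend one factor on the mean return. The regret is then $O\big(((\rho+1)\log T+\bar Q_\rho^{1/2})\log^2n\big)$, where $\bar Q_\rho$ is computed from the centered returns.

## 7. Conclusion

The attainable concave regret bounds for OPS can be attained together. With predicted returns, they are governed by the effective dimension of the errors, and FH-ONS matches them in polynomial time up to logarithmic factors. Without predictions, Sparse UP matches them with leading constant one and an overhead of optimal order.

We leave open the optimal logarithmic factors in Theorem 5, the optimal treatment of errors larger than (2) allows, and how much of Corollary 7 can be achieved in polynomial time.

## References

- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
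- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. *COLT*, 2012.
- B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 1990.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- T. Cover, E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.
- D. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.
- D. Foster, A. Rakhlin, K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hazan, S. Kale. An online portfolio selection algorithm with regret logarithmic in price variation. *Mathematical Finance*, 2015.
- E. Hazan, T. Koren, R. Livni, Y. Mansour. Online learning with low rank experts. *COLT*, 2016.
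- R. Jézéquel, D. Ostrovskii, P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
- V. Jouanne, M. L. Santoni, M. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.
- H. Luo, C.-Y. Wei, K. Zheng. Efficient online portfolio with logarithmic regret. *NeurIPS*, 2018.
- M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.
- S. R. Putta, S. Agrawal. Data dependent regret bounds for online portfolio selection with predicted returns. *ALT*, 2025.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.
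- J. Takeuchi, A. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.
- C.-E. Tsai, Y.-T. Lin, Y.-H. Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. *NeurIPS*, 2023.
- Y. Yang, D. Dunson. Minimax optimal Bayesian aggregation. arXiv:1403.1345, 2014.

## Appendix A. Proofs from Section 3

Let $\Phi(N)=\max_{w\in\Delta_n}\sum_tN_t\log(x_t^\top w)$. This function is non-negative, convex and positively homogeneous on $\mathbb R_+^T$.

**Proof of Lemma 2** Let $M$ be an algorithm's final wealth on a resample, divided by that of $w^\star$. Its regret is $\Phi(N)-\log M$. Applying (1) round by round under uniform draws gives
$$\mathbb E_{\rm unif}\,M\le1.\tag{4}$$
Thus $\mathbb E_{\rm unif}\log M\le0$, with equality for $w^\star$, and $V_0=\mathbb E_{\rm unif}\Phi(N)\ge0$. Uniform resampling is an $\epsilon$-resampling, so $V_0\le V_\epsilon$. Every $\epsilon$-resampling has $\mathbb EN=\mathbf 1$. The algorithm attaining $B$ therefore has expected regret at most $\mathbb E\beta(N)\le\beta(\mathbf 1)$. ∎

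**Proof of Lemma 3** Taking $v=w^\star$ gives $\kappa\le n$. For the other bound, we show that a randomly perturbed leader is sparse.

*Step 1: the perturbed leader.* Let $\mathcal K_0$ be the polytope of vectors $z(v)$ with $v$ supported on $S^\star$. Let $\mathcal K=\mathcal K_0\cap[-\frac12,\frac12]^T$, which contains $0$.

Put $c_t=N_t+U_t$, where the $N_t$ are Poisson with mean one, the $U_t$ are uniform on $(0,1)$, and all are independent. With $\mu_t=\min\{c_t,1\}$, define
$$z=z(c)=\arg\max_{y\in\mathcal K}\sum_t\big(c_ty_t-\mu_ty_t^2\big).$$
The maximizer is unique and continuous in $c$.

Raising $c_t$ adds to the objective a term $\delta y_t-\delta'y_t^2$ with $0\le\delta'\le\delta$. This term is strictly increasing on $[-\frac12,\frac12]$, so $z_t$ is nondecreasing in $c_t$. Comparing $z$ with $sz$ as $s\uparrow1$ gives
$$2\sum_t\mu_tz_t^2\le\sum_tc_tz_t.\tag{5}$$

*Step 2: sparsity.* Let $\mathcal F$ and $\mathcal F_0$ be the faces of $\mathcal K$ and $\mathcal K_0$ that contain $z$ in their relative interiors. Call $t$ *active* if $|z_t|=\frac12$, and let $b$ be the number of active rounds.

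A direction parallel to $\mathcal F_0$ that vanishes on the active rounds is parallel to $\mathcal F$. Hence $\dim\mathcal F_0\le\dim\mathcal F+b$. By Carathéodory's theorem, $z=z(v)$ for some $v$ supported on $S^\star$ with $\|v\|_0\le1+\dim\mathcal F+b$.

For a fixed face, the maximizer over its affine hull is smooth in $c$ wherever no $c_s$ equals $1$. It agrees with $z(c)$ on the set of $c$ for which that face is $\mathcal F$. On a line parallel to axis $t$, this set has at most countably many isolated points, and the monotone function $z_t$ is differentiable almost everywhere. So, almost surely, we may compute $\partial_tz_t=\partial z_t/\partial c_t$ with the face held fixed.

Let the columns of $H$ be a basis for the directions of $\mathcal F$. Let $\ell_t\in[0,1]$ be the diagonal entries of the orthogonal projection onto the range of $\operatorname{diag}(\mu)^{1/2}H$. They sum to $\dim\mathcal F$ and vanish on active rounds. Differentiating $H^\top(c-2\mu\circ z)=0$ gives
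$$\mu_t\,\partial_tz_t=\ell_t\big(\tfrac12-1_{\{c_t<1\}}z_t\big)\ge\ell_t\big(\tfrac14-z_t^2\big).$$
Thus $4\mu_t\partial_tz_t+4z_t^2$ is at least $\ell_t$ on inactive rounds and at least $1$ on active rounds. Summing, and adding $\|z\|^2$, we obtain almost surely
$$\kappa-1\le4\sum_t\mu_t\,\partial_tz_t+5\|z\|^2.\tag{6}$$

*Step 3: integration by parts.* Fix $t$ and condition on the other coordinates of $c$. For an integrable function $X$ of $c_t$, Fubini's theorem gives
$$\operatorname{Cov}(X,z_t)=\int_0^\infty k_X(s)\,dz_t(s),\qquad k_X(s)=\mathbb E\big[(X-\mathbb EX)1_{\{c_t>s\}}\big].$$
Write $s=j+u$ with $j$ an integer and $u\in[0,1)$. The density of $c_t$ at $s$ is $\pi_j=e^{-1}/j!$. Since $\sum_{i>j}(i-1)\pi_i=\pi_j$,
$$k_{N_t}(s)=\p_j\big(1+(1-u)(j-1)\big)\ge\pi_j\min\{s,1\},$$
$$k_{c_t}(s)=k_{N_t}(s)+\tfrac12\pi_ju(1-u)\le\tfrac32k_{N_t}(s).$$
Put $A=\sum_t\operatorname{Cov}(N_t,z_t)$. This equals $\mathbb E\sum_tN_tz_t$, because $\sum_tz_t=0$. The measure $dz_t$ dominates $\partial_tz_t\,ds$, so
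$$\mathbb E\sum_t\mu_t\partial_tz_t\le A,\qquad\mathbb E\sum_tc_tz_t=\sum_t\operatorname{Cov}(c_t,z_t)\le\tfrac32A.$$

The variables $N_t$, $\mu_t$, $c_t-\mu_t$ and $z_t\pm z_t^2$ are all nondecreasing in $c_t$. Chebyshev's association inequality therefore gives
$$-\operatorname{Cov}(\mu_t,z_t^2)\le\operatorname{Cov}(\mu_t,z_t)\le\operatorname{Cov}(c_t,z_t),\qquad\operatorname{Cov}(N_t,z_t^2)\le\operatorname{Cov}(N_t,z_t).$$
Using $\mathbb E\mu_t=1-\frac1{2e}\ge\frac34$ and (5),
$$\tfrac34\mathbb E\|z\|^2\le\mathbb E\sum_t\mu_tz_t^2-\sum_t\operatorname{Cov}(\mu_t,z_t^2)\le\tfrac34A+\tfrac32A.$$
Hence $\mathbb E\|z\|^2\le3A$ and $\mathbb E\sum_tN_tz_t^2\le4A$. Now (6) gives $\kappa-1\le19A$.

*Step 4: comparison with $V_0$.* Given $m=\sum_tN_t$, the vector $N$ counts $m$ uniform draws. If $m<T$, add $T-m$ fresh uniform draws, and call the resulting counts $N'$. Given $c$, the mean of $N'_t-N_t$ is at most one and does not depend on $t$. So $\mathbb E\sum_tN'_tz_t=A$ and $\mathbb E\sum_tN'_tz_t^2\le7A$. Since $z/14\in\mathcal K$,
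$$\mathbb E\Phi(N')\ge\mathbb E\sum_tN'_t\log(1+z_t/14)\ge\frac A{14}-\frac{7A}{196}=\frac A{28}.$$
The counts of $m'\ge T$ draws equal $m'/T$ times the average of the counts of their subsets of size $T$. By convexity and homogeneity,
$$\mathbb E\Phi(N')\le V_0\,\frac{\mathbb E\max\{m,T\}}T\le V_0\Big(1+\frac1{2\sqrt T}\Big)\le\tfrac32V_0.$$
Thus $A\le42V_0$ and $\kappa\le1+798V_0$. ∎

## Appendix B. Proofs from Section 4

We first bound the total cost of hedging a sequence online.

**Lemma 10** *Let $g_1,\dots,g_\tau$ satisfy $\|g_t\|_\infty^2\le\lambda$ and $\gamma:=\gamma_\lambda(G_\tau)\le\lambda/4$. Let $b_t=c(g_t\mid G_{t-1},p_t,\lambda)$, with residual $\xi_t$, and let $q_t(i)=p_t(i)e^{\xi_t(i)^2/\lambda^2}/Z_t$. Suppose $p_{t+1}\ge e^{-s_t/\lambda}q_t$ entrywise, where $s_t\ge0$. Then*
$$\sum_tb_t\le4\gamma\Big(1+\frac1\lambda\sum_ts_t\Big).$$

**Proof** Put $\psi_t(q)=\log\det(I+G_t\operatorname{diag}(q)G_t^\top/\lambda)$. The coefficients of $g_t$ satisfy the stationarity condition $a=G_{t-1}\operatorname{diag}(q_t)\xi_t/\lambda$. They therefore also minimize the quadratic
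$$\|a\|^2+\frac1\lambda\sum_iq_t(i)\big(g_t-G_{t-1}^\top a\big)(i)^2.$$
Call its minimum $\ell_t$. Taking $a=0$ shows $\ell_t\le1$. The Schur complement formula gives $\log(1+\ell_t)=\psi_t(q_t)-\psi_{t-1}(q_t)$. Also $\ell_t-b_t=\lambda\,\mathrm{KL}(q_t\|p_t)\ge0$. Hence
$$b_t\le2\big(\psi_t(q_t)-\psi_{t-1}(q_t)\big).$$

For $t\ge2$, (3) gives $q_t\ge e^{-(b_t+s_{t-1})/\lambda}q_{t-1}$. The function $\psi_{t-1}$ is monotone and concave, vanishes at $0$, and is at most $\gamma$ on $\Delta_n$. So
$$\psi_{t-1}(q_t)\ge\psi_{t-1}(q_{t-1})-\gamma(b_t+s_{t-1})/\lambda.$$
Summing gives $\sum_tb_t\le2\gamma+(2\gamma/\lambda)\sum_t(b_t+s_t)$. The claim follows from $2\gamma/\lambda\le1/2$. ∎

**Proof of Theorem 4** Consider a copy with $432K\le\lambda\le864K$. It satisfies $\gamma_\lambda(E)\le\lambda/432$. Fix a comparator $u$ and an epoch between restarts, and number its rounds $1,\dots,\tau$. Put $s_t=c_t(h_t)$. By (3) and the restart rule, $\sum_ts_t\le2\lambda$.

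*Step 1: one round.* Optimality of $w_t$ in the saddle problem gives
$$(m_t-h_t)^\top w_t=\max_i(m_t-h_t)(i)\ge\tfrac34.$$
It follows that $y_t=r_t^\top w_t\in[\frac14,\frac54]$, that $\|g_t\|_\infty\le2$, and that
$$r_t^\top(u-w_t)\le(h_t+e_t)^\top(u-w_t).$$
Comparing $h_t$ with the feasible point $-e_t$, and using that $c_t$ is even, gives
$$(h_t+e_t)^\top(w_t-u_t)\ge\theta\big(s_t-c_t(e_t)\big).\tag{7}$$

Write $\chi_t=g_t^\top(u-u_t)$ and $d_t=g_t^\top(w_t-u_t)$. Then $|d_t|\le4$ and $-1\le\chi_t-d_t\le4$. On $[-1,4]$ we have $\log(1+z)\le z-z^2/10$. Also $(\chi_t-d_t)^2\ge\chi_t^2/2-d_t^2$. Therefore
$$f_t(w_t)-f_t(u)\le\log(1+\chi_t-d_t)\le\chi_t-\frac{\chi_t^2}{20}-d_t+\frac{|d_t|}2.$$
The last two terms total at most $-y_td_t/3$ if $d_t\ge0$, and at most $-6y_td_t$ otherwise. The left side of (7) is $y_td_t$. In both cases,
$$f_t(w_t)-f_t(u)\le\chi_t-\frac{\chi_t^2}{20}-\frac\theta3s_t+6\theta c_t(e_t).\tag{8}$$

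*Step 2: the errors are cheap to hedge.* Let $Z^e_t,Z^h_t$ be the values of $Z$ for $e_t,h_t$. The normalizing constant in line 4 is at most $Z^e_t+Z^h_t-1\le Z^e_tZ^h_t$. Since $Z_t^h\le e^{s_t/\lambda}$, Lemma 10 applies to the errors and gives
$$\sum_tc_t(e_t)\le12\gamma_\lambda(E)\le\lambda/36.\tag{9}$$
Unrolling line 4 and using $p_{\tau+1}(i)\le1$, we find for every asset
$$\sum_t\xi^h_t(i)^2\le\lambda^2\Big(\log n+\frac1\lambda\sum_t\big(s_t+c_t(e_t)\big)\Big)\le\lambda^2L^2.$$

*Step 3: the vectors $g_t$ are cheap to hedge.* Let $A$ be the strictly lower triangular matrix whose rows are the coefficients of the $h_t$. Let $\Xi$ have rows $\xi_t^h$. Then $\|A\|_F^2\le2\lambda$, and the matrix with rows $h_t+e_t$ is $H=(I+A)E_\tau+\Xi$. Since $y_t\ge1/4$, we have $G_\tau^\top G_\tau\preceq16H^\top H$.

Fix $p\in\Delta_n$. Put $P=\operatorname{diag}(p)$, $\Sigma=E_\tau PE_\tau^\top$ and $D=I+A^\top A$. Then
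$$HPH^\top\preceq2(I+A)\Sigma(I+A)^\top+2\Xi P\Xi^\top,\qquad(I+A)^\top(I+A)\preceq2D.$$
We use the identity $\det(I+XY)=\det(I+YX)$, and the inequality $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$ for $X,Y\succeq0$. They give
$$\log\det\Big(I+\frac{G_\tau PG_\tau^\top}\nu\Big)\le\log\det D+\log\det\Big(D^{-1}+\frac{64\Sigma}\nu\Big)+\frac{32\lambda^2L^2}\nu.$$
Here $\log\det D\le\|A\|_F^2$, $D^{-1}\preceq I$ and $\nu\ge64\lambda$. Hence
$$\gamma_\nu(G_\tau)\le2\lambda+\gamma_\lambda(E)+0.8\lambda L\le\nu/4.$$

By Lemma 10, with no additional reweighting, the hedges in line 5 have total cost at most $\nu$. Let $a_t$ be their coefficients. As in Step 2,
$$\sum_t\|a_t\|^2\le\nu,\qquad\max_i\sum_t\xi_t(i)^2\le\nu^2L^2.$$
In particular, $|\xi_t(i)|\le\omega/2$.

*Step 4: the Newton step.* For any $v\in\Delta_n$ put $\delta=v-u_t$. The maximizer $u_t$ is interior, so
$$F_{t-1}(v)=F_{t-1}(u_t)-\frac1{20}\|G_{t-1}\delta\|^2-\omega\,\mathrm{KL}(v\|u_t).$$
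Split $g_t^\top\delta=a_t^\top G_{t-1}\delta+\xi_t^\top\delta$. The first part is at most $5\|a_t\|^2+\|G_{t-1}\delta\|^2/20$. For the second, the Gibbs variational inequality gives
$$\sum_iv(i)\Big(\xi_t(i)-\frac{\xi_t(i)^2}\omega\Big)\le\omega\sum_iv(i)\log\Big(1+\frac{\xi_t(i)}\omega\Big)\le\omega\,\mathrm{KL}(v\|u_t)+\xi_t^\top u_t.$$
Thus $\max F_t\le\max F_{t-1}+5\|a_t\|^2$. Since $\max F_0=0$, we get $F_\tau(u)\le5\nu$. Consequently
$$\sum_t\Big(\chi_t-\frac{\chi_t^2}{20}\Big)\le5\nu+\frac{\nu L}2+2\nu L\log n\le2\nu L^3=\frac{\theta\lambda}6.\tag{10}$$

*Step 5: all epochs.* By (8), (9) and (10), the regret against $u$ in an epoch is at most $\frac\theta3(\lambda-\sum_ts_t)$. This is non-positive for every epoch that ends in a restart. The copy therefore has regret at most $\theta\lambda/3=160\lambda L^4$. Dividing the wealth among the copies adds at most $\log\lambda$. ∎

**Proof of Theorem 5** Assume $B(e_{1:T})<\infty$, and put $\bar\kappa=1+800B(e_{1:T})$.

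*Step 1: a constant prediction can make any portfolio optimal.* Fix $w\in\Delta_n$. For $b\in[\frac12,1]$, define $\pi\in\Delta_T$ by $\pi_t\propto1/(b+e_t^\top w)$, and put
$$\bar e=\sum_t\pi_te_t,\qquad m=\big(1+\min_i\bar e(i)\big)\mathbf 1-\bar e.$$
Then $m\in[\frac12,1]^n$ and $\|m\|_\infty=1$. The map $b\mapsto m^\top w$ is continuous from $[\frac12,1]$ to itself, so we may choose $b$ to be a fixed point.

The market $r'_t=m+e_t\in[\frac14,\frac54]^n$ then satisfies
$$\sum_t\frac{r'_t}{r_t'^\top w}\ \propto\ m+\bar e\ \propto\ \mathbf 1.$$
So $w$ is a best portfolio for $r'$.

Every resample of $r'$, with the constant prediction $m$, satisfies (2). As in Lemma 2, $0\le V_0(r')\le B(e_{1:T})$. Lemma 3 now supplies a portfolio $v$ with
$$\|v\|_0\le\bar\kappa,\qquad\|Ev+s\mathbf 1-Ew\|\le\tfrac54\sqrt{\bar\kappa},\qquad s=m^\top(v-w)\in[-\tfrac12,\tfrac12].$$

*Step 2: a small cover.* Round $s$ and the entries of $v$ toward zero, to multiples of $1/(nT)$. This moves $Ev+s\mathbf 1$ by at most $3/4$. The number of possible rounded pairs is at most
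$$(n(nT+1))^{\bar\kappa}(nT+1)\le\mathcal N:=(nT)^{4\bar\kappa}.$$
Since $w$ was arbitrary, $E\Delta_n$ is covered by $\mathcal N$ balls of radius $2\sqrt{\bar\kappa}$.

*Step 3: volumes.* Let $y$ be the first column of $E$, and let $H=E-y\mathbf 1^\top$. Then $H\Delta_n$ is a translate of $E\Delta_n$ that contains $0$.

Take a set $S$ of $k\ge1$ columns of $H$, with Gram matrix $\Gamma_S$. Together with $0$, they span a simplex in $H\Delta_n$ of $k$-dimensional volume $\sqrt{\det\Gamma_S}/k!$. Each covering ball meets it in volume at most $(8\pi e\bar\kappa/k)^{k/2}$. Using $k!\le k^k$, we obtain
$$\det\Gamma_S\le\mathcal N^2\,k!\,(69\bar\kappa)^k.$$
For $p\in\Delta_n$ we have $\sum_{|S|=k}\prod_{i\in S}p(i)\le1/k!$. With $P=\operatorname{diag}(p)$, expansion in principal minors gives
$$\det\Big(I+\frac{HPH^\top}{138\bar\kappa}\Big)=\sum_S\frac{\det\Gamma_S\prod_{i\in S}p(i)}{(138\bar\kappa)^{|S|}}\le2\mathcal N^2.$$
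Finally, $EPE^\top\preceq2HPH^\top+2yy^\top$, so
$$\gamma_{276\bar\kappa}(E)\le\log(2\mathcal N^2)+\log(1+T)\le10\bar\kappa\log(nT).$$
Hence $K\le276\bar\kappa\log(nT)$. ∎

## Appendix C. Proofs from Section 5

Let $v$ have support $S$ of size $k$, with $r_t^\top v>0$ for all $t$. Let $\mathcal U=\{\zeta\in\mathbb R^S:v^\top\zeta=0\}$. Let $q_t$ be the orthogonal projection onto $\mathcal U$ of the probability vector $(r_t\circ v)/(r_t^\top v)$.

For $\zeta\in\mathcal U$ with $\|\zeta\|\le1$, the vector $v_\zeta=v\circ(\mathbf 1+\zeta)$ is a portfolio, and
$$r_t^\top v_\zeta=(r_t^\top v)(1+q_t^\top\zeta),\qquad|q_t^\top\zeta|\le\|\zeta\|.$$
Let $\lambda_1\ge\dots\ge\lambda_{k-1}$ be the eigenvalues of $\sum_tq_tq_t^\top$ on $\mathcal U$, and define
$$J(v)=\frac12\sum_j\log(1+\lambda_j).$$
The next two lemmas show that Sparse UP pays $J(v)$, and that an investor with an $\epsilon$-accurate prediction must pay it too.

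**Lemma 11** *If $v(i)\ge1/(nT)$ on $S$, then Sparse UP satisfies*
$$\sum_t\big(f_t(w_t)-f_t(v)\big)\le J(v)+\log n+2(k-1)\Lambda+4.$$

**Proof** A draw from the prior has the form $(1-b)w'+bw''$. Here $w'$ is Dirichlet on $S$, and $b\sim\mathrm{Beta}((n-k)\alpha,k\alpha)$ is independent of $w'$. We take $b=0$ if $k=n$.

If $b\le1/T$, the wealth of this draw is at least $W_T(w')/4$. Since $n\alpha\le1$ and $\Gamma(1+s)\in[\frac12,1]$ for $s\in[0,1]$, integrating the Beta density gives
$$\Pr(b\le1/T)\ge\frac{\Gamma(n\alpha)}{\Gamma(k\alpha)}\,T^{-(n-k)\alpha}.$$
Write $w'=v_\zeta$. With respect to Euclidean volume on $\mathcal U$, the density of $\zeta$ is
$$\frac{\Gamma(k\alpha)}{\Gamma(\alpha)^k\|v\|}\prod_{i\in S}v(i)^\alpha\big(1+\zeta(i)\big)^{\alpha-1}.$$
For $\|\zeta\|\le1/2$, the product of the last two expressions is at least
$$\frac{\Gamma(n\alpha)}{\Gamma(\alpha)^k}(nT)^{-n\alpha}(2/3)^k\ge\frac{\alpha^{k-1}(2/3)^k}{2en}.$$

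In the eigenbasis, consider the box $|\zeta_j|\le\frac12(k(1+\lambda_j))^{-1/2}$. It lies in the ball of radius $1/2$ and has volume $k^{-(k-1)/2}e^{-J(v)}$. For $\zeta$ uniform on this box, symmetry gives
$$\mathbb E\log\frac{W_T(v_\zeta)}{W_T(v)}\ge-\sum_j\lambda_j\,\mathbb E\zeta_j^2\ge-\frac1{12}.$$
By Jensen's inequality, the regret against $v$ is at most
$$J(v)+\log n+(k-1)\log\frac{3\sqrt k}{2\alpha}+\log(12e)+\frac1{12}.$$
The claim follows from $\log(1/\alpha)=\Lambda$ and $\log(3\sqrt k/2)\le\Lambda$. ∎

**Lemma 12** *Suppose $S\subseteq S^\star$ and $y_t:=x_t^\top v\in[\frac14,\frac52]$ for all $t$. For $\epsilon\in(0,\frac12]$,*
$$V_\epsilon\ge J(v)-(k-1)\log\frac{26\sqrt k}\epsilon-\frac{\|z(v)\|^2}{12}.$$

**Proof** Every $v_\zeta$ satisfies $\sum_tx_t^\top v_\zeta=T$, so $\sum_ty_tq_t=0$. Let $(\sigma_j,\phi_j)$ be the ordered orthonormal eigenpairs of $\sum_ty_t^2q_tq_t^\top$ on $\mathcal U$. Then $\sigma_j\ge\lambda_j/16$.

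Draw independent $\vartheta_j$ uniformly from $[-k^{-1/2},k^{-1/2}]$. Put
$$\zeta=\sum_j\vartheta_j\phi_j,\qquad\eta=2\epsilon/5,\qquad a_t=\eta y_tq_t^\top\zeta,\qquad b_t=\eta z_t(v).$$
Since $\sum_ta_t=0$, $\mathbb Ea_t=0$ and $|a_t|\le\epsilon$, the weights $p_t=(1+a_t)/T$ define an $\epsilon$-resampling.

*The regret is nearly the mutual information or more.* The portfolio $(1-\eta)w^\star+\eta v_\zeta$ has return $1+a_t+b_t$ relative to $w^\star$. Let $\mathcal L=\prod_s(1+a_{I_s})$ be the likelihood ratio against uniform draws, and let $\bar{\mathcal L}$ be its average over $\vartheta$. For any algorithm, with $M$ as in (4),
$$\mathrm{Reg}\ge\sum_s\log\Big(1+\frac{b_{I_s}}{1+a_{I_s}}\Big)+\log\frac{\mathcal L}{\bar{\mathcal L}}+\log\frac{\bar{\mathcal L}}M.$$
We take the expectations of the three terms.

- We have $a_t\ge-1/2$ and $b_t\ge-3/20$. So the first expectation is at least $\sum_t(b_t-2b_t^2)\ge-\|z(v)\|^2/12$.
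- The second is the mutual information $\mathsf I(\vartheta;I)$.
- The third is non-negative by Jensen's inequality, since $\mathbb E[M/\bar{\mathcal L}]=\mathbb E_{\rm unif}M\le1$.

*The mutual information is large.* For $\sigma_j>0$, consider the estimator
$$\hat\vartheta_j=\frac1{\eta\sigma_j}\sum_sy_{I_s}q_{I_s}^\top\phi_j.$$
Given $\vartheta$, it has mean $\vartheta_j$ and variance at most $3/(2\eta^2\sigma_j)$. The Gaussian maximizes entropy for a given variance, so
$$\mathsf I(\vartheta_j;I)\ge\frac12\log\frac{4\eta^2\sigma_j}{3\pi ek}\ge\frac12\log\frac{\epsilon^2\lambda_j}{75\pi ek}.$$
Mutual information is non-negative, and $\max\{0,\log(x/y)\}\ge\log(1+x)-\log(1+y)$. Hence, for every $j$,
$$\mathsf I(\vartheta_j;I)\ge\tfrac12\log(1+\lambda_j)-\log(26\sqrt k/\epsilon).$$
Independence of the $\vartheta_j$ gives $\mathsf I(\vartheta;I)\ge\sum_j\mathsf I(\vartheta_j;I)$. ∎

**Proof of Theorem 6** Let $v^0$ attain $\kappa$, and put $k=\|v^0\|_0$ and $s=\|z(v^0)\|^2$. Let $u$ be uniform on the support of $v^0$, and set $v=(1-1/T)v^0+u/T$.

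The vector $(x_t^\top u/T)_t$ is a probability vector. It follows that $x_t^\top v\in[\frac14,\frac52]$ and $\|z(v)\|\le\sqrt s+1$. Also
$$\sum_t\big(f_t(v)-f_t(w^\star)\big)\le\log4-\sum_t\log\big(1+z_t(v^0)\big)\le\log4+s.$$
Lemmas 11 and 12 both apply to $v$, and $J(v)$ cancels:
$$\mathrm{Reg}\le V_\epsilon+(k-1)\Big(2\Lambda+\log\frac{26\sqrt k}\epsilon\Big)+\log n+4+\log4+s+\frac{s+1}6.$$
Since $\Lambda\ge\max\{1,\log n\}$, this is at most $V_\epsilon+(k+s)(7\Lambda+\log(1/\epsilon))$. ∎

**Proof of Theorem 8** Use one cash asset and $k$ groups of $m=\lfloor(n-1)/k\rfloor$ assets. Any remaining assets always return $0$. For each group $j$, choose an asset $i_j$ in it and an integer $d_j\in[6U,T/(2U)]$.

For $j=1,\dots,k$ in turn, the market presents:

- $d_j$ *quiet* rounds, in which group $j$ returns $0$, while cash and the other groups return $1$;
- one *jackpot* round, in which $i_j$ returns $1$ and every other asset returns $0$.

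These blocks take at most $T$ rounds. The rest are *closing* rounds, in which cash returns $1$, each $i_j$ returns $1-d_j/T$, and all other assets return $0$.

*Every algorithm has large regret.* The portfolio with weight $1/d_j$ on $i_j$ and the rest in cash has wealth at least
$$(1-k/T)^T\prod_j\frac{(1-1/d_j)^{d_j}}{d_j}\ge\prod_j\frac1{16d_j}.$$
At each history within the blocks, the possible return vectors sum to at most $\mathbf 1$. The blocks determine the market, and closing rounds do not increase wealth. So an algorithm's expected wealth, summed over all these markets, is at most $1$.

If its expected regret is at most $b$ on each market, Jensen's inequality gives
$$e^b\ge\Big(\frac m{16}\sum_{6U\le d\le T/(2U)}\frac1d\Big)^k\ge\Big(\frac m{16}\log\frac T{12U^2}\Big)^k\ge\Big(\frac{m\log T}{32}\Big)^k.$$

*Each market has a small attainable bound.* Fix one market. For any sequence made of its return vectors, let $N_j$ and $M_j$ count the jackpot and quiet rounds of group $j$. Put
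$$X=\sum_j(N_j+M_j/d_j),\qquad B=4k+2X.$$
Put $B=\infty$ on all other sequences. This bound is affine in the multiplicities, and it equals $8k$ on the market itself.

No asset other than the $i_j$ ever beats cash. So there is a best portfolio $u$ supported on cash and the $i_j$.

To attain $B$, invest half the wealth in Cover's UP on these $k+1$ assets. This guarantees regret at most $k\log(T+1)+\log2\le U$, which suffices if $X\ge U$. In addition, for each positive integer vector $h$ with $\sum_jh_j/d_j\le1$, invest $2^{-1-\sum_jh_j}$ in the constant portfolio $w^h$ with weights $h_j/d_j$ on the $i_j$ and the rest in cash.

Suppose $X<U$. Then at least $T/2$ rounds are closing rounds. If $u(i_j)>0$, moving weight from $i_j$ to cash cannot improve $u$, which gives $N_j/u(i_j)\ge d_j/2$. Thus
$$h_j:=\lfloor d_ju(i_j)\rfloor+1\le2N_j+1,\qquad\sum_jh_j/d_j\le\tfrac12.$$
Relative to $u$, the portfolio $w^h$ loses nothing on jackpots. It loses at most $2/d_j$ on a quiet round of group $j$, and at most $2k/T$ on a closing round. The regret is therefore at most
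$$\Big(1+k+2\sum_jN_j\Big)\log2+2\sum_j\frac{M_j}{d_j}+2k\le B.\qquad∎$$

## Appendix D. Proofs from Section 6

**Proof of Corollary 9** The minimum defining $Q_\rho$ is attained at $H=\Pi E$, for an orthogonal projection $\Pi$ of rank at most $\rho$. Fix $p\in\Delta_n$ and put $P=\operatorname{diag}(p)$. Then
$$P^{1/2}E^\top EP^{1/2}=P^{1/2}E^\top\Pi EP^{1/2}+P^{1/2}E^\top(I-\Pi)EP^{1/2}.$$
The first summand has rank at most $\rho$ and trace at most $Q_0$. The second has trace at most $Q_\rho$. For $\lambda\ge1$, it follows that
$$\gamma_\lambda(E)\le\rho\log(1+Q_0)+Q_\rho/\lambda.$$
The right side is at most $\lambda$ when $\lambda=1+\rho\log(1+Q_0)+\sqrt{Q_\rho}$. The regret bound follows from Theorem 4. ∎
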